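\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ah}{h_{\mathrm{anti}}}
\newcommand{\mh}{h_{\max}}
\newcommand{\EE}{\mathbb{E}}

\title{The sharp ratio between the anti-Cheeger cut and the maxcut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anti-Cheeger cut and the maxcut have almost the same value on benchmark graphs. We determine how far apart they can be. For every unweighted graph with a sufficiently large number $m$ of edges, their ratio is at least $\frac78-\frac{3}{4(m+3)}$. Equality holds exactly for the cones over cubic bipartite graphs with $m\equiv15\pmod{20}$. The proof rests on a polynomial-time algorithm that rebalances any locally maximal cut. Its guarantee describes the whole asymptotic range of the two constants over graphs with bounded edge weights, and gives the sharp form of a theorem of Alon, Bollob\'as, Krivelevich and Sudakov on judicious partitions. Unweighted graphs reach the lower boundary of this range precisely when the normalized maxcut lies in $[\frac12,\frac23]\cup\{\frac34,\frac45,\frac56,\dots\}\cup\{1\}$.
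\end{abstract}

\noindent\textbf{Keywords.} Anti-Cheeger cut; Maxcut; Judicious partition; Pipage rounding; Extremal graph

\noindent\textbf{AMS subject classifications.} 05C35; 05C70; 05C85; 90C27

\section{Introduction}

Let $G=(V,E)$ be an undirected simple graph without isolated vertices, with edge weights scaled so that $0<w_{ij}\le1$. We call $G$ unweighted if all weights equal $1$. Write $m$ for the total edge weight and $d_v$ for the weighted degree of $v$. For $S\subset V$, let $\vol(S)=\sum_{v\in S}d_v$, let $e(S)$ be the weight of the edges inside $S$, and let $\cut(S)$ be the weight of the edges joining $S$ to $S^c$. The anti-Cheeger cut and the maxcut have the values
\begin{equation}
\ah(G)=\max_{S\subset V}F(S),\quad F(S)=\frac{\cut(S)}{\max\{\vol(S),\vol(S^c)\}},\qquad
\mh(G)=\max_{S\subset V}\frac{\cut(S)}{m}.
\end{equation}
Shao and Yang \cite{SY} noted that $\frac12\le\ah\le\mh$ and illustrated the difference on the Petersen graph, where $\ah/\mh=\frac{11}{12}$. On their G-set instances, the best known values have ratio at least $0.9993$. Both their algorithm \textbf{CIA2} and their reference heuristic exploit this closeness by looking for anti-Cheeger cuts near good maxcut solutions. This raises a question: \emph{how small can $\ah/\mh$ be on a large graph, and which graphs are the worst?}

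It is easy to see that the ratio is always at least $\frac34$, with equality for the triangle (see Remark~\ref{re:easy}). In that example a single edge carries a third of the weight. For large unweighted graphs, we prove
\begin{equation}\label{eq:main}
\frac{\ah(G)}{\mh(G)}\ \ge\ \frac78-\frac{3}{4(m+3)}.
\end{equation}
Equality holds if and only if $m\equiv15\pmod{20}$ and $G$ is the cone over a cubic bipartite graph, that is, such a graph together with one new vertex joined to all others (see Theorem~\ref{thm:exact}). In particular, an optimal anti-Cheeger cut may have to give up one eighth of the maximum cut value, and asymptotically never more.

The question is closely tied to the judicious partition number
\[
g(G)=\min_{S\subset V}\max\{e(S),e(S^c)\}.
\]
The two balanced problems were compared numerically in \cite{SY2}, and we show that $\ah=1-2g/m+O(m^{-1/2})$ (see Proposition~\ref{prop:equiv}). Bollob\'as and Scott \cite{BS} found the best bound on $g$ in terms of $m$, and bounds involving the maximum weighted degree appear in \cite{GNYZ}. The closest result that uses the maxcut is due to Alon, Bollob\'as, Krivelevich and Sudakov \cite{ABKS}. For an unweighted graph with maximum cut value $\frac m2+\delta$, they proved
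\begin{equation}\label{eq:abks}
g(G)\le\frac m4-\frac\delta2+\frac{10\delta^2}{m}+3\sqrt m\qquad\text{if }\delta\le\frac m{30},
\end{equation}
and $g(G)\le\frac m4-\frac m{100}$ if $\delta\ge\frac m{30}$ and $m$ is large. For regular graphs, where equal volumes mean equal sizes, Feige, Karpinski and Langberg \cite{FKL} showed that the worst ratio of the max bisection to the maxcut is about $0.9027$. On random regular graphs of fixed degree that ratio tends to $1$ \cite{AL}.

Our first step toward Eq.~\eqref{eq:main} is the optimal replacement for Eq.~\eqref{eq:abks}. For every $G$, we prove (see Theorem~\ref{thm:rb})
\begin{equation}\label{eq:curve}
g(G)\le\psi(\mh)\,m+3\sqrt m,\qquad \ah(G)\ge\phi(\mh)-\frac6{\sqrt m},
\end{equation}
where
\begin{equation}\label{eq:psi}
\psi(h)=\begin{cases}\dfrac1{8h},&\frac12\le h\le\frac34,\\[8pt]
\dfrac{(1-h)(2h-1)}{h},&\frac34\le h\le1,\end{cases}
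\qquad \phi(h)=1-2\psi(h).
\end{equation}
Since $\psi(h)\le1/(8h)$, this replaces $10\delta^2/m$ in Eq.~\eqref{eq:abks} by $\delta^2/(m+2\delta)$ and removes the restriction on $\delta$. Weighted examples show that $\psi(h)$ cannot be lowered at any $h$ (see Theorem~\ref{thm:region}). Unweighted graphs behave differently: they attain the curve for all $h\le\frac23$, but beyond that only at $\frac34,\frac45,\frac56,\dots$ and at $1$ (see Theorem~\ref{thm:quant}). The constant $\frac78$ arises at $h=\frac45$, because
\begin{equation}\label{eq:78}
\frac{\phi(h)}h\ge\frac89\quad\text{for }h\le\tfrac34,\qquad
\frac{\phi(h)}h=\frac78+\frac{(5h-4)^2}{8h^2}\quad\text{for }h\ge\tfrac34 .
\end{equation}

As in \cite{BS,ABKS,FKL}, we start from a good cut and move vertices out of its heavier side. We also use the pipage rounding of Ageev and Sviridenko \cite{AS}, and the common device of treating vertices of large degree separately (see e.g.\ \cite{LLS}). The sharp constants come from the following observation. A vertex may be too large to move, but local maximality forces it to carry at least as much cut weight as uncut weight, and its cut edges are then safe from all other moves.

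Section~\ref{sec:rb} describes the rebalancing algorithm and proves Eq.~\eqref{eq:curve}. Section~\ref{sec:ex} constructs the matching examples. Section~\ref{sec:unw} analyzes nearly extremal unweighted graphs and proves Eq.~\eqref{eq:main}. Section~\ref{sec:con} lists what remains open.

\section{Rebalancing algorithm}\label{sec:rb}

Every $S\subset V$ satisfies $\vol(S)=\cut(S)+2e(S)=m+e(S)-e(S^c)$. Hence
\begin{equation}\label{eq:heavy}
\vol(S)\ge m\quad\Longrightarrow\quad g(G)\le e(S)\quad\text{and}\quad F(S)=1-\frac{2e(S)}{\vol(S)}\ge1-\frac{2e(S)}m .
\end{equation}
We always name the sides of a cut $(A,B)$ so that $\vol(A)\ge m$, and put
\[
a=e(A),\quad b=e(B),\quad c=\cut(A),\quad x=\vol(A)-m=a-b .
\]
Let $w(\cdot,\cdot)$ denote the edge weight between a vertex or a set and another set. For $v\in A$, let $a_v=w(v,A)$ and $s_v=d_v-2a_v$, so that moving $v$ to $B$ lowers the cut value by $s_v$. Write $s(Z)=\sum_{v\in Z}s_v$.

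A vector $\bm p\in[0,1]^A$ describes a fractional move out of $A$. We call it \emph{admissible} if $\sum_vd_vp_v\le x$, and set
\[
Q(\bm p)=\sum_{\{i,j\}\in E,\ i,j\in A}w_{ij}(1-p_i)(1-p_j).
\]

\begin{proposition}[pipage rounding, cf.\ \cite{AS}]\label{prop:pipage}
Given $J\subset A$, one can change the coordinates of $\bm p$ in $J$, preserving $\sum_vd_vp_v$ and not increasing $Q$, until at most one of them is fractional. If $\bm p$ is admissible and $a_v\le\theta$ at each fractional coordinate, where $\theta\ge0$, one can find $S\subset A$ with $\vol(S)\ge m$ and $e(S)\le Q(\bm p)+\theta$. Both tasks take polynomial time.
\end{proposition}

\begin{proof}
If $p_i$ and $p_j$ are fractional, replace them by $p_i+y/d_i$ and $p_j-y/d_j$. The function $Q$ is concave in $y$. So at one end of the feasible interval it has not increased, and one more coordinate is integral. Repeating this proves the first claim. For the second, take $J=A$, set the last fractional coordinate to $0$, and let $S=\{v:p_v=0\}$.
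\end{proof}

The basic move is uniform on a set $W\subset A$ and leaves $Z=A\setminus W$ in place. Counting edges, and using $\vol(Z)=s(Z)+2(a+e(Z)-e(W))$, we get
\begin{align}
Q(t\bm1_W)&=a-t\,(a-e(Z))-t(1-t)\,e(W),\label{eq:Q}\\
\vol(W)&=c+2e(W)-2e(Z)-s(Z).\label{eq:volW}
\end{align}
The function $\psi$ comes from the case $e(Z)=s(Z)=0$. Suppose $h=c/m\ge\frac12$ and $\beta\ge0$. Let $\tau=x/(c+2\beta)$ and $u=1-\tau$. Then $2(a-\tau\beta)=2a-x+\tau c=m-uc$, and $x\le m-c$ gives $u\ge2-1/h$. Therefore
\begin{equation}\label{eq:key}
(1-\tau)(a-\tau\beta)=\tfrac12u(1-hu)\,m\le\psi(h)\,m,
\end{equation}
with equality if and only if $u$ equals
\[
u_h=\max\Big\{\frac1{2h},\,2-\frac1h\Big\}.
\]

We first use these tools to compare the two balanced problems.

\begin{proposition}\label{prop:equiv}
We have $1-2g(G)/m\le\ah(G)\le1-2g(G)/m+3/\sqrt m$.
\end{proposition}

\begin{proof}
The first inequality follows from Eq.~\eqref{eq:heavy}. For the second, let $(A,B)$ be an optimal anti-Cheeger cut. We may assume $x>0$, as otherwise Eq.~\eqref{eq:heavy} suffices. From $\ah\ge\frac12$ we get $2a\le c\le m$. Let $Z=\{v\in A:a_v>\sqrt{m+x}\}$, $W=A\setminus Z$ and $\sigma=\sum_{v\in Z}a_v\le2a$. Then
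\[
e(Z)\le\frac{|Z|^2}2\le\frac{a\sigma}{m+x},\qquad \vol(W)\le m+x-\sigma .
\]
With $t=x/(m+x-\sigma)\le1$, the vector $t\bm1_W$ is admissible, and Eq.~\eqref{eq:Q} gives $Q(t\bm1_W)\le am/(m+x)=\frac m2(1-\ah)$. Proposition~\ref{prop:pipage} yields $g\le\frac m2(1-\ah)+\sqrt{2m}$.
\end{proof}

Now let $(A,B)$ be \emph{locally maximal}, meaning that no single vertex move increases the cut value. Then $c\ge m/2$ and all $s_v\ge0$, so $2a\le c$ and $a\le m/3$. The rebalancing algorithm, abbreviated as \textbf{RB}, returns $A$ if $x=0$ and otherwise takes four steps.

\begin{description}
\item[Step 1.] With $\theta=\sqrt{6m}$, let
\[
H=\{v\in A:a_v>\theta\},\quad L=A\setminus H,\quad Z_1=\{v\in H:s_v\ge a_v/3\},\quad T=H\setminus Z_1 .
\]
\item[Step 2.] Let $t_1=\min\{\frac12,\,x/\vol(T\cup L)\}$ and $Z_2=\{v\in T:d_v>t_1\vol(L)\}$. Put
\[
Z=Z_1\cup Z_2,\quad W=A\setminus Z,\quad t=\min\{\tfrac12,\,x/\vol(W)\},\quad \bm p=t\bm1_W .
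\]
\item[Step 3.] Apply pipage rounding on $T\setminus Z_2$. If a fractional coordinate $p_z$ remains there, set it to $0$ or $1$, and shift all coordinates in $L$ by a common amount to preserve $\sum_vd_vp_v$. Take the choice with the smaller $Q$.
\item[Step 4.] Round $\bm p$ to a set $S$ by Proposition~\ref{prop:pipage}.
\end{description}

\begin{theorem}\label{thm:rb}
Given a locally maximal cut $(A,B)$ of value $c=hm$, \textbf{RB} finds in polynomial time a set $S\subset A$ with
\[
e(S^c)\le e(S)\le\psi(h)\,m+3\sqrt m,\qquad F(S)\ge\phi(h)-\frac6{\sqrt m}.
\]
In particular, Eq.~\eqref{eq:curve} holds.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:heavy}, it is enough to bound $e(S)$ and check that $\vol(S)\ge m$. The case $x=0$ is Eq.~\eqref{eq:key} with $\tau=0$, so assume $x>0$.

We begin with the sets of Step 1. Since all weights are at most $1$,
\begin{equation}\label{eq:H}
|H|\le\frac{2a}\theta=\frac{a\theta}{3m}\le\frac\theta9,\qquad e(H)\le\frac{|H|^2}2\le\frac a9,\qquad
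w(v,H)\le\frac{a}{3m}\,a_v\le\frac{a_v}9\quad(v\in H).
\end{equation}
In particular $L\ne\varnothing$. For $v\in T$ we have $d_v<\frac73a_v$, hence $w(v,L)\ge\frac89a_v\ge\frac8{21}d_v$. Together with $\vol(L)\ge2\sum_{v\in L}a_v$, this gives
\begin{equation}\label{eq:L}
\vol(L)\ge4e(L),\qquad \vol(L)\ge\tfrac{16}{21}\vol(T).
\end{equation}
As $L\subset W\subset T\cup L$, it follows that $t_1\le t\le\frac{37}{16}t_1$. Also $|Z_2|\le21/(16t_1)$, so
\begin{equation}\label{eq:Z2}
t\,e(Z_2)\le\frac{t\,|Z_2|\,|H|}2\le\frac{37\cdot21}{256}\cdot\frac\theta{18}<\frac\theta5 .
\end{equation}
The other edges inside $Z$ meet $Z_1$. By Eq.~\eqref{eq:H}, their weight $\zeta=e(Z)-e(Z_2)$ satisfies
\begin{equation}\label{eq:zeta}
\zeta\le\frac a{3m}\sum_{v\in Z_1}a_v\le\frac am\,s(Z).
\end{equation}

Next we show that the admissible vector of Step 2 has
\begin{equation}\label{eq:step2}
Q(t\bm1_W)\le\psi(h)\,m+\theta/5 .
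\end{equation}
If $t=\frac12$, then Eqs.~\eqref{eq:Q} and \eqref{eq:H} give $Q\le\frac12(a+e(Z))\le\frac59a$. This is at most $\psi(h)m$. Indeed, for $h\le\frac34$, the bound $ac\le a(m-a)\le\frac29m^2$ gives $\psi(h)m=m^2/(8c)\ge\frac9{16}a$. For $h\ge\frac34$, we have $\psi(h)m\ge\frac23(m-c)\ge\frac23a$.

If $t<\frac12$, then $t=x/\vol(W)$. Put $\beta=e(W)$ and $\tau=x/(c+2\beta)$. By Eq.~\eqref{eq:volW} we have $\tau\le t$, so $t(1-t)\ge\tau(1-\tau)$. Moreover, Eqs.~\eqref{eq:volW} and \eqref{eq:zeta} and the inequality $c+2\beta\le m+2a$ give
\[
a\,\vol(W)\le a(c+2\beta)-(2a+m)\zeta\le(a-\zeta)(c+2\beta),
\]
that is, $t(a-\zeta)\ge\tau a$. Substituting into Eq.~\eqref{eq:Q}, we obtain $Q\le(1-\tau)(a-\tau\beta)+t\,e(Z_2)$. Now Eq.~\eqref{eq:step2} follows from Eqs.~\eqref{eq:key} and \eqref{eq:Z2}.

In Step 3, let $\kappa=d_z/\vol(L)$, so that $\kappa\le t_1\le t\le\frac12$. Adding $y\in[-p_z,1-p_z]$ to $p_z$ changes the coordinates in $L$ to $t-\kappa y$, which stays in $[0,1]$. By Eq.~\eqref{eq:L}, the coefficient of $y^2$ in $Q$ is
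\[
\kappa^2e(L)-\kappa\,w(z,L)\le\kappa d_z\big(\tfrac14-\tfrac8{21}\big)<0 .
\]
Hence Step 3 does not increase $Q$. Afterwards all fractional coordinates lie in $L$. So Step 4 returns $S$ with $\vol(S)\ge m$ and $e(S)\le\psi(h)m+\frac65\theta$, and $\frac65\sqrt6<3$.
\end{proof}

\begin{remark}\label{re:easy}
The order of the error term is optimal: for $K_{2k+1}$ one has $g-\psi(\mh)m=\frac k2+O(1)\sim\sqrt{m/8}$.

Two elementary bounds need no error term. First, a maximum cut has $x\le m/3$, so $\ah\ge c/(m+x)\ge\frac34\mh$. Second, in an unweighted cubic graph the edges inside $A$ form a matching, $c\ge4a$, and $x=3j\le a$ for an integer $j$. Moving one end of each of $j$ matching edges balances the cut and loses $j\le c/12$ edges. So the Petersen graph of \cite{SY} has the smallest ratio among cubic graphs.
\end{remark}

\section{Extremal examples}\label{sec:ex}

We first show that Eq.~\eqref{eq:curve} and $\ah\le\mh$ are the only asymptotic relations between the two constants. Then we give two unweighted families.

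\begin{theorem}\label{thm:region}
The limits of $(\mh,\ah)$ along sequences of graphs with weights at most $1$ and $m\to\infty$ form the region $\{(h,y):\frac12\le h\le1,\ \phi(h)\le y\le h\}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:rb} places every limit in this region. Conversely, fix $h$ and $u\in[u_h,1]$, and put $k=(1-u)/(2-u)$ and $\mu=(1-h-k)/2$. From $u\ge2-1/h$ we get $\mu\ge0$. From $u\ge1/(2h)$ we get $k\le(2h-1)/(4h-1)\le2h-1$, and hence
\begin{equation}\label{eq:mu}
2\mu\le h-2k .
\end{equation}
Take disjoint sets $X,Y$ of size $n$ and a further vertex $z$. Give weight $k$ to every pair containing $z$, weight $2\mu/n$ to the pairs inside $X$ or inside $Y$, and weight $(h-k)/n$ to the pairs between $X$ and $Y$. Edges of weight zero and isolated vertices are irrelevant and can be discarded. Then $m=n+O(1)$.

Let $S$ contain $z$, together with $\alpha n$ vertices of $X$ and $\gamma n$ vertices of $Y$. With $\xi=2\alpha-1$ and $\eta=2\gamma-1$, the quantity $(m-2\cut(S))/n$ equals, up to $O(1/n)$,
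\[
q(\xi,\eta)=k(\xi+\eta)+\mu(\xi^2+\eta^2)+(h-k)\xi\eta .
\]
By Eq.~\eqref{eq:mu}, $q$ is concave in the direction $(1,-1)$. By symmetry, its minimum on $[-1,1]^2$ is therefore attained with $\eta=\pm1$. Again by Eq.~\eqref{eq:mu}, $q(\cdot,-1)$ is nonincreasing and $q(\cdot,1)$ is nondecreasing. So the minimum is $q(1,-1)=1-2h$, and $\mh\to h$.

Up to $O(1/n)$, we also have
\[
\frac{\vol(S)}n=2k+(1-k)(\alpha+\gamma),\qquad
\frac{e(S)}n=k(\alpha+\gamma)+\mu(\alpha+\gamma)^2+(h-k-2\mu)\alpha\gamma .
\]
The two sides are balanced when $\alpha+\gamma=u$. There the minimum of the second expression is $ku+\mu u^2=\frac12u(1-hu)$. Any other cut can be balanced up to $O(1)$ by moving vertices of $X\cup Y$ out of its heavier side, which does not increase the weight inside that side. Thus $g/m\to\frac12u(1-hu)$, and Proposition~\ref{prop:equiv} gives $\ah\to1-u(1-hu)$. As $u$ runs from $u_h$ to $1$, this limit runs from $\phi(h)$ to $h$.
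\end{proof}

\begin{proposition}\label{prop:cone}
Let $G$ be the unweighted cone over a $D$-regular bipartite graph with parts of size $N$, where $D\ge2$. Then $m=(D+2)N$, $\mh=\frac{D+1}{D+2}$ and $g\ge\psi(\mh)m$. If $D=3$ and $N\equiv3\pmod4$, then equality holds in Eq.~\eqref{eq:main}.
\end{proposition}

\begin{proof}
Let $z$ be the apex. Putting $z$ with one part cuts $(D+1)N$ edges. This is optimal, since a perfect matching of $G-z$ gives $N$ edge-disjoint triangles. For $S=\{z\}\cup U$ with $z\notin U$,
\[
e(S)=|U|+e(U),\qquad e(S^c)=D(N-|U|)+e(U).
\]
Hence $D\,e(S)+e(S^c)\ge DN$, and $g\ge DN/(D+1)=\psi(\mh)m$.

For $D=3$, put $r=\vol(S)-m=4|U|-3N$, so that $r\equiv N\pmod4$. Then
\[
F(S)=\frac{7N+r-4e(U)}{2(5N+|r|)}\le\frac{7N+r}{2(5N+|r|)} .
\]
The right side increases for $r\le0$ and decreases for $r\ge0$, and it is larger at $r=3$ than at $r=-1$. For $N\equiv3\pmod4$, its value at $r=3$ is attained by taking $3(N+1)/4$ vertices of one part as $U$. Thus $\ah/\mh=(7m+15)/(8m+24)$, as claimed.
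\end{proof}

\begin{proposition}\label{prop:dense}
For each $h\in[\frac12,\frac23]$, there are unweighted graphs with $m\to\infty$, $\mh\to h$ and $g/m\to\psi(h)$.
\end{proposition}

\begin{proof}
Take disjoint sets $X,Y$ of size $n$. Join pairs independently, with probability $2-3h$ inside $Y$ and with probability $h$ elsewhere. By Hoeffding's inequality and a union bound, with high probability every set $S$ having $\alpha n$ vertices in $X$ and $\gamma n$ in $Y$ satisfies
\[
e(S)=f(\alpha,\gamma)n^2+O(n^{3/2}),\qquad f(\alpha,\gamma)=\tfrac h2(\alpha+\gamma)^2-(2h-1)\gamma^2 .
\]
Thus $m\sim n^2$ and $(m-2\cut(S))/n^2=f(2\alpha-1,2\gamma-1)+o(1)$. The minimum of $f$ on $[-1,1]^2$ is $1-2h$, so $\mh\to h$.

The heavier side of any cut contains a set of volume $m+O(n)$. Up to $o(1)$, this set satisfies $2h\alpha+2(1-h)\gamma=1$, and on that line
\[
f(\alpha,\gamma)=\frac1{8h}+\frac{2h-1}{2h}\,\gamma(1-\gamma)\ge\psi(h).
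\]
Theorem~\ref{thm:rb} supplies the matching upper bound on $g$.
\end{proof}

\section{Unweighted graphs}\label{sec:unw}

Call a sequence of unweighted graphs \emph{$h$-extremal} if $m\to\infty$, $\mh\to h$ and $\ah\to\phi(h)$. By Proposition~\ref{prop:equiv}, the last condition is equivalent to $g/m\to\psi(h)$. The next three propositions describe such sequences for a fixed $h\in(\frac23,1)$. They show that the heavier side of a maximum cut has one or two vertices of linear degree, and that almost all of their low-degree neighbors on that side satisfy a linear equation in their degrees. Integrality then gives Theorem~\ref{thm:quant}, and a finer count at $h=\frac45$ gives Theorem~\ref{thm:exact}.

For a cut $(A,B)$ we keep the notation $a,b,c,x,a_v,s_v$, and now set
\[
Z=\{v\in A:d_v>m^{2/3}\},\qquad L=A\setminus Z,\qquad \beta=e(L).
\]
Note that $|Z|\le2m^{1/3}$, so $e(Z)=o(m)$. We also put $\tau_h=1-u_h\in(0,\frac13]$.

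\begin{proposition}\label{prop:tight}
Let $\frac23<h<1$. In an $h$-extremal sequence, any cuts $(A,B)$ with $c=hm+o(m)$ satisfy
\[
x=\tau_h(c+2\beta)+o(m),\qquad \sum_{v\in Z}|s_v|=o(m),\qquad \vol(L)=c+2\beta+o(m).
\]
If $h\ge\frac34$, then also $b=o(m)$ and $\beta=o(m)$.
\end{proposition}

\begin{proof}
Moving $Z'\subset Z$ to $B$ changes the cut value by $-s(Z')-2e(Z')$. Since the cut is within $o(m)$ of the maximum, the negative values of $s_v$ on $Z$ sum to $o(m)$.

It suffices to treat subsequences on which $a/m$, $\beta/m$, $x/m$ and $s(Z)/m$ converge. Let $\tau=\lim x/(c+2\beta)$, so that $\tau\le1/h-1<\frac12$. By Eq.~\eqref{eq:Q} and Proposition~\ref{prop:pipage},
\begin{equation}\label{eq:gt}
g\le(1-t)(a-t\beta)+o(m)
\end{equation}
for each fixed $t\in[0,1]$ such that eventually $t\,\vol(L)\le x$. By Eq.~\eqref{eq:volW}, this includes $t=0$ and all $t<\tau$. Hence Eq.~\eqref{eq:gt} also holds at $t=\tau$, and the equality condition in Eq.~\eqref{eq:key} forces $\tau=\tau_h>0$.

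If $\lim s(Z)/m>0$, then some fixed $t>\tau_h$ is allowed as well. This is impossible, because the limit of $(1-t)(a-t\beta)/m$ strictly decreases on $[0,1]$. So $s(Z)=o(m)$, and the three displayed claims follow. For $h\ge\frac34$, the first of them reads $m-c-2b=(1/h-1)(c+2\beta)+o(m)$, which gives $b,\beta=o(m)$.
\end{proof}

\begin{proposition}\label{prop:hubs}
In the setting of Proposition~\ref{prop:tight}, after passing to a subsequence, there is a set $Z_0\subset Z$ with $|Z_0|\in\{1,2\}$ and $\vol(Z\setminus Z_0)=o(m)$, each vertex of which has $\Omega(m)$ neighbors in $L$. If $h\ge\frac34$, then $|Z_0|=1$.
\end{proposition}

\begin{proof}
We may assume that $\vol(Z)/m$ converges and that $x/m\to\xi$. Proposition~\ref{prop:tight} gives
\begin{equation}\label{eq:xi}
\xi\ge h\tau_h=\min\{h-\tfrac12,\,1-h\}>\tfrac12(1-h).
\end{equation}
If $\vol(Z)=o(m)$, then $\tau_h=\lim x/(m+x)\le(1-h)/(2-h)$, which is false for $\frac23<h<1$. Thus $\vol(Z)=\Omega(m)$.

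No subsequence has sets $Z'\subset Z$ with $\lim\vol(Z')/m\in(0,\xi]$. Indeed, moving $Z'$ to $B$ changes the cut value by $o(m)$, so Proposition~\ref{prop:tight} applies to the new cuts too. If the limit is below $\xi$, the move keeps $\beta$ and lowers $x$ by $\Omega(m)$. If the limit equals $\xi$, the new $x$ is $o(m)$. Both cases contradict that proposition.

It follows that the vertices of $Z$ with degree at most $\xi m/2$ have total volume $o(m)$, since otherwise we could collect such a set $Z'$ greedily. Let $Z_0$ consist of the other vertices of $Z$. On a subsequence, their number is a constant $j\ge1$ and their degrees divided by $m$ converge, necessarily to limits above $\xi$. Each $v\in Z_0$ has $a_v=d_v/2+o(m)$, and therefore has $\Omega(m)$ neighbors in $L$. Finally, $\vol(Z)=2(a-\beta)+o(m)$ gives
\[
j\xi<\lim 2a/m=1-h+\xi .
\]
By Eq.~\eqref{eq:xi}, this implies $j\le2$, and $j=1$ when $h\ge\frac34$.
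\end{proof}

\begin{proposition}\label{prop:degree}
In the setting of Proposition~\ref{prop:tight}, let $\lambda=1/(4h)$ if $h\le\frac34$ and $\lambda=1/h-1$ if $h\ge\frac34$. For each fixed $K$, all but $o(m)$ of the vertices $v\in L$ with $d_v\le K$ satisfy $w(v,Z)=\lambda d_v$.
\end{proposition}

\begin{proof}
Let $\Lambda(S)=e(S)-\lambda(\vol(S)-m)$. Obtain $S_t$ from $A$ by deleting each vertex of $L$ independently with probability $t$. Uniformly in $t$,
\[
\EE\Lambda(S_t)=(1-t)(a-t\beta)-\lambda\big(x-t(c+2\beta)\big)+o(m).
\]
By Proposition~\ref{prop:tight}, the quadratic on the right has the value $\psi(h)m+o(m)$ at $t=\tau_h$. Its derivative there is
\[
\lambda(c+2\beta)-\tfrac12(m-u_hc)-u_h\beta+o(m).
\]
This is $o(m)$: for $h\le\frac34$ use $\lambda=u_h/2$ and $m=2u_hc+o(m)$, and for $h\ge\frac34$ use $\beta=o(m)$. Therefore
\begin{equation}\label{eq:flat}
\EE\Lambda(S_t)=\psi(h)m+\beta(t-\tau_h)^2+o(m).
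\end{equation}

Suppose that $\Omega(m)$ vertices violate the claim along a subsequence. Their degrees are bounded, so they contain an independent set $I$ of size $\Omega(m)$. Fix a small $\varepsilon>0$ and mark each vertex of $I$ independently with probability $\varepsilon$. Whenever a marked vertex $v$ has no neighbor in $S_t\cap L$, put it into the set if $w(v,Z)<\lambda d_v$, and take it out otherwise. Call the result $S_t'$.

These changes do not interact, because $I$ is independent. Each of them lowers $\Lambda$ by $|w(v,Z)-\lambda d_v|$, which is at least a positive constant depending on $K$ and $h$. A given $v\in I$ changes side with probability at least $\varepsilon t^K\min\{t,1-t\}$. So for $t$ near $\tau_h$ the expected decrease of $\Lambda$ is at least $\rho\varepsilon m$, where $\rho>0$ does not depend on $\varepsilon$.

The expected volume of $S_t'$ is continuous in $t$ and lies within $2\varepsilon m+o(m)$ of $m+(\tau_h-t)\vol(L)$. Since $\vol(L)\ge m/2$ for large $m$, it equals $m$ for some $t$ with $|t-\tau_h|\le5\varepsilon$. For this $t$, Eq.~\eqref{eq:flat} gives
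\[
\EE\,e\big((S_t')^c\big)=\EE\,e(S_t')=\EE\Lambda(S_t')\le\big(\psi(h)+25\varepsilon^2-\rho\varepsilon+o(1)\big)m .
\]
The random choices at a vertex $v\in L$ affect either edge count by at most $(K+1)d_v$. By the Efron--Stein inequality, both variances are $O(\sum_{v\in L}d_v^2)=O(m^{5/3})$. So in some outcome both counts are within $o(m)$ of their means. For $\varepsilon<\rho/25$, this contradicts $g/m\to\psi(h)$.
\end{proof}

\begin{theorem}\label{thm:quant}
An $h$-extremal sequence of unweighted graphs exists if and only if
\[
h\in\big[\tfrac12,\tfrac23\big]\cup\big\{\tfrac d{d+1}:d=3,4,5,\dots\big\}\cup\{1\}.
\]
\end{theorem}

\begin{proof}
Sufficiency follows from Propositions~\ref{prop:cone} and \ref{prop:dense} and Theorem~\ref{thm:rb}, with bipartite graphs for $h=1$.

For necessity, let $\frac23<h<1$ and apply Proposition~\ref{prop:hubs} to maximum cuts. A vertex of $Z_0$ has $\Omega(m)$ neighbors in $L$. At most $2m/K$ of them have degree above $K$, and $o(m)$ of them have a neighbor in $Z\setminus Z_0$. Taking $K$ large in Proposition~\ref{prop:degree}, we find integers $d$ and $1\le j\le|Z_0|$ with $\lambda=j/d$. If $\frac23<h<\frac34$, this would make $2/\lambda=8h\in(\frac{16}3,6)$ an integer, which is impossible. If $h\ge\frac34$, then $j=1$, and so $h=d/(d+1)$.
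\end{proof}

\begin{theorem}[sharp ratio]\label{thm:exact}
There is $m_0$ such that every unweighted graph $G$ with $m\ge m_0$ edges satisfies
\[
\frac{\ah(G)}{\mh(G)}\ge\frac78-\frac3{4(m+3)} .
\]
Equality holds if and only if $m\equiv15\pmod{20}$ and $G$ is the cone over a cubic bipartite graph.
\end{theorem}

\begin{proof}
These cones give equality by Proposition~\ref{prop:cone}. Consider any sequence of unweighted graphs with $m\to\infty$ and
\begin{equation}\label{eq:ass}
\frac{\ah}{\mh}\le\frac78-\frac6{8(m+3)} .
\end{equation}
It suffices to show that a subsequence consists of such cones. By Eqs.~\eqref{eq:curve} and \eqref{eq:78}, the sequence is $\frac45$-extremal.

We first find the approximate structure. Choose maximum cuts $(A,B)$ and pass to the subsequence of Proposition~\ref{prop:hubs}, with $Z_0=\{z\}$. By Propositions~\ref{prop:tight} and \ref{prop:hubs}, up to errors $o(m)$,
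\[
a_z=\tfrac15m,\qquad d_z=\tfrac25m,\qquad e(A\setminus\{z\})=0,\qquad \vol(A\setminus\{z\})=\tfrac45m .
\]
Proposition~\ref{prop:degree}, with $\lambda=\frac14$ and $K=3$, shows that all but $o(m)$ neighbors of $z$ in $A$ have degree at least $4$. Let $X$ be the set of vertices of degree $4$ in $A$ whose only neighbor in $A$ is $z$. Comparing volumes, we get
\begin{equation}\label{eq:X}
|X|=\tfrac15m+o(m),\qquad \vol\big(A\setminus(X\cup\{z\})\big)=o(m).
\end{equation}

Next we count exactly. For sets $S$ with $z\in S\subset A$, let
\[
P(S)=12e(S)+4e(S^c)=8\big(m-\cut(S)\big)+4\big(\vol(S)-m\big).
\]
Delete each vertex of $A\setminus\{z\}$ from $A$ independently with probability $\frac14$. An edge inside $A$ contributes $9$ to $\EE P$ if it contains $z$, and $7$ otherwise. An edge between $A$ and $B$ contributes $0$ if it contains $z$, and $1$ otherwise. An edge inside $B$ contributes $4$. Summing up,
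\begin{equation}\label{eq:EP}
\EE P=8m-7c-\big(s_z+e(A\setminus\{z\})+4b\big).
\end{equation}
Since $s_z\ge0$, the minimum of $P$ is $8m-7c-\sigma$ for an integer $\sigma\ge0$.

Adding or deleting a vertex of $X$ leaves $P(S)$ unchanged and changes $\vol(S)$ by $4$. By Eq.~\eqref{eq:X}, these moves let the volume range from $\frac25m+o(m)$ to $\frac65m+o(m)$. So some minimizer $S$ has $r=\vol(S)-m\in\{0,1,2,3\}$. It satisfies $8\cut(S)=7c+\sigma+4r$, and hence
\[
\frac{\ah}{\mh}\ge\frac{F(S)}{\mh}=\frac78+\frac{(\sigma+4r)/\mh-7r}{8(m+r)} .
\]
Recall that $1/\mh\to\frac54$. If $\sigma\ge1$ or $r\le2$, the last numerator is at least $-\frac{19}4-o(1)$, which contradicts Eq.~\eqref{eq:ass} for large $m$. Thus eventually $\sigma=0$ and $r=3$.

Finally, we identify the graph. Since $\sigma=0$, Eq.~\eqref{eq:EP} forces $s_z=e(A\setminus\{z\})=b=0$. The minimum of $P$ then equals its mean, so $P$ is constant on all sets $S$ with $z\in S\subset A$. Comparing $A$ with $A\setminus\{v\}$ gives $d_v=4a_v$ for every $v\in A\setminus\{z\}$. As $a_v\le1$ and $d_v>0$, each such $v$ has degree $4$ and is adjacent to $z$.

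Because $s_z=0$, the cut $(B\cup\{z\},A\setminus\{z\})$ is also maximum, and all its uncut edges join $z$ to $B$. Repeat the argument for these cuts on a further subsequence. The distinguished vertex must again be $z$, so every vertex of $B$ has degree $4$ and is adjacent to $z$. Hence $G$ is the cone over a cubic bipartite graph, with parts of some size $N$. Since $N=\vol(A)-m\equiv r=3\pmod4$, we have $m=5N\equiv15\pmod{20}$.
\end{proof}

\begin{remark}
Planarity does not improve the constant $\frac78$. The ladder with $N$ rungs is outerplanar, so its cone is planar. The ladder differs from a cubic bipartite graph in two edges, so the ratio $\ah/\mh$ of its cone also tends to $\frac78$.
\end{remark}

\section{Conclusion and outlook}\label{sec:con}

On large unweighted graphs the anti-Cheeger cut retains asymptotically at least $\frac78$ of the maxcut, and the worst graphs are cones over cubic bipartite graphs. More generally, \textbf{RB} turns any locally maximal cut of normalized value $h$ into a cut of anti-Cheeger value at least $\phi(h)-6/\sqrt m$, and no larger function of $h$ can be guaranteed. This gives a worst-case basis for the strategy in \cite{SY} of starting from maxcut solutions.

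Two questions remain open. Our proof of Theorem~\ref{thm:exact} gives no explicit $m_0$. Some threshold is needed, since the wheel with four spokes has ratio $\frac45$ and violates Eq.~\eqref{eq:main}. Also, at the values of $h$ excluded by Theorem~\ref{thm:quant}, the lower boundary for unweighted graphs lies strictly above $\phi(h)$, and we have not determined it.

\end{document}
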